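# SHARP CONDITIONS ON NONINCREASING STEPS FOR FINDING THRESHOLD ELEMENTS FROM UNBOUNDED PATTERNS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

The perceptron with a margin, run with steps $\gamma_n$ on independent copies of a pattern $X\in\mathbf R^r$, is a stochastic approximation procedure of Robbins–Monro type. Fukamichi [4, Theorem 3.1] proved that its distance from the set of solutions tends to zero almost surely when this set is nonempty, $X$ is bounded, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

We replace boundedness and square summability by one joint condition on $X$ and $\{\gamma_n\}$, under which the iterates converge to a single solution. For nonincreasing steps and $r\ge3$, we prove that this condition is also necessary over every regular moment class. In the plane the exact condition is a weaker one.

For the usual moments the result is as follows. Let the steps be positive and nonincreasing, with $\sum\gamma_n=\infty$. The distance tends to zero almost surely, for every initial vector and every $X$ that admits a solution and has the indicated moment, **if and only if** the steps satisfy the condition in the table.

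| Finite moment | $r=2$ | $r\ge3$ |
|---|---|---|
| $E\Vert X\Vert^p$, $1\le p<2$ | $\gamma_n=O(n^{-1/p})$ | $\gamma_n=O(n^{-1/p})$ |
| $E\Vert X\Vert^2$ | $\gamma_n=O(n^{-1/2})$ | $\sum_{k=n}^{n^2}\gamma_k^2=O(1)$ |
| $E\Vert X\Vert^p$, $p>2$ | $\gamma_n=O(n^{-1/p})$ | $\gamma_n=O(n^{-2/(p+2)})$ |
| $E\exp(\Vert X\Vert^\alpha)$, $\alpha>0$ | $\gamma_n=o((\log n)^{-1/\alpha})$ | $\gamma_n=O((\log n)^{-2/\alpha})$ |

In particular, the standard steps $\gamma_n=n^{-1/2}$ can fail for square integrable patterns in $\mathbf R^3$.

Section 2 contains two auxiliary facts. Sufficiency is proved in Section 3, where the steps need not be monotone, and necessity in Section 4. The table is derived in Section 5.

## § 2. Preliminaries and notations.

The first lemma is Lévy's extension of the Borel–Cantelli lemma (see Chapter VII of Doob [2]). The second follows by summation.

LEMMA 2.1. *Let $\{\mathcal F_n\}$ be a filtration and let $Z_n\in[0,1]$ be $\mathcal F_{n+1}$-measurable. Then, almost surely (a.s.), $\sum Z_n$ and $\sum E\{Z_n|\mathcal F_n\}$ converge or diverge together.*

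LEMMA 2.2. *Let $y_n,z_n,e_n$ be nonnegative numbers with $\sum e_n<\infty$ and $y_{n+1}\le y_n-z_n+e_n$ for all large $n$. Then $\sum z_n<\infty$ and $\sum|y_{n+1}-y_n|<\infty$.*

We write $\Delta y_n=y_{n+1}-y_n$ and $y_+=\max(y,0)$. Throughout, $\theta>0$ is fixed and $\{\gamma_n\}$ is a sequence of positive numbers with $\sum\gamma_n=\infty$. For $t,x,K>0$ put

$$N(t)=\#\{n:\gamma_n>t\},\qquad \Psi_K(x)=\sum_{n:\ \gamma_nx^2>K}\min(1,\gamma_n^2x^2). \tag{2.1}$$

The value $\infty$ is allowed.

## § 3. Convergence to the set of threshold elements.

Let $X_1,X_2,\dots$ be independent copies of a random vector $X$ in $\mathbf R^r$.

ASSUMPTION 3.1. The set $S=\{a: a\cdot X\ge\theta\text{ a.s.}\}$ is nonempty.

Starting from a constant vector $a_1$, the algorithm of [4] is

$$a_{n+1}=a_n+\gamma_nI_nX_n,\qquad I_n=\mathbf 1\{a_n\cdot X_n<\theta\}. \tag{3.1}$$

When $I_n=1$ we say that $X_n$ is *corrected*.

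For a finite set of patterns, rules of this kind are classical (Novikoff [8], Duda and Hart [3, Chapter 5]). Finite termination of related methods, for problems with an interior or strictly feasible solution, is proved by Polyak [9], by Kolobov, Reich and Zalas [5] and by Bauschke and Tung [1]. If $X$ is unbounded, however, $S$ may have no interior. When $E\|X\|^2<\infty$ and $\sum\gamma_n^2<\infty$, convergence to a point of $S$ is a standard consequence of the theorem of Robbins and Siegmund [10].

The closest work on other moments is that of Nguyen, Nguyen, Nguyen and Maguluri [7, Theorems 2.1 and 2.3]. For noise with a $p$-th moment, $p>1$, they obtain a.s. convergence with nonincreasing steps satisfying $\sum\gamma_n^p<\infty$. They assume either a drift towards a unique root, or a nonexpansive map with a bounded set of fixed points. Our set $S$ is always unbounded, and we shall see that $\sum\gamma_n^p<\infty$ does not suffice for (3.1) when $p>2$ and $r\ge3$.

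THEOREM 3.1. *Under Assumption 3.1, suppose that*

$$E\,\Psi_K(\|X\|)<\infty\quad\text{for some }K>0. \tag{3.2}$$

*Then, a.s., $\sum\gamma_nI_n<\infty$ and $a_n$ converges to a point of $S$.*

If $X$ and $\{\gamma_n\}$ are bounded, then $\Psi_K(\|X\|)=0$ for large $K$. Also $\Psi_K(x)\le x^2\sum\gamma_n^2$. Thus the theorem contains both Theorem 3.1 of [4] and its square integrable version.

THEOREM 3.2. *Under Assumption 3.1, suppose that $r\le2$ or that $S$ has an interior point. If $\gamma_nX_n\to0$ a.s., then $\operatorname{dist}(a_n,S)\to0$ a.s.*

We discard a null set so that every $X_n$ lies in the support of $X$. Then $a\cdot X_n\ge\theta$ for all $a\in S$ and all $n$ simultaneously. The set $S$ is closed and convex, does not contain $0$, and satisfies $\lambda S\subset S$ for $\lambda\ge1$. Expanding the square in (3.1) gives

$$\|a_{n+1}-a\|^2\le\|a_n-a\|^2-2\gamma_nI_n(a\cdot X_n-\theta)+\|\Delta a_n\|^2,\qquad a\in S. \tag{3.3}$$

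LEMMA 3.1. *Under Assumption 3.1, put $g(a)=P\{a\cdot X<\theta\}$. Almost surely on the event that $\{a_n\}$ is bounded, $\liminf g(a_n)=0$ and $\{a_n\}$ has a cluster point in $S$.*

PROOF. For $a\in S$ we have $a\cdot\Delta a_n\ge\theta\gamma_nI_n$, so boundedness implies $\sum\gamma_nI_n<\infty$. Lemma 2.1 then gives $\sum\min(1,\gamma_n)g(a_n)<\infty$, whence $\liminf g(a_n)=0$. By Fatou's lemma $g$ is lower semicontinuous. It therefore vanishes at some cluster point, and this point belongs to $S$. ∎

PROOF OF THEOREM 3.1. We compare $a_n$ with a large multiple of a solution, a device from the classical perceptron proofs [3]. Take $a\in S$ and $c=\lambda a$, where $2(\lambda-1)\theta=K+1$. Put

$$e_n=\gamma_n^2\|X_n\|^2\,\mathbf 1\{\gamma_n\|X_n\|^2>K\}.$$

Since $E\sum\min(1,e_n)=E\Psi_K(\|X\|)$, we have $\sum e_n<\infty$ a.s. Moreover $\|\Delta a_n\|^2\le K\gamma_nI_n+e_n$, so (3.3) yields

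$$\|a_{n+1}-c\|^2\le\|a_n-c\|^2-\gamma_nI_n+e_n .$$

By Lemma 2.2, $\{a_n\}$ is bounded and $\sum\gamma_nI_n<\infty$. Hence also $\sum\|\Delta a_n\|^2<\infty$.

Let $a^*\in S$ be a cluster point given by Lemma 3.1. By (3.3) and Lemma 2.2 the sequence $\|a_n-a^*\|^2$ converges, and its limit must be zero. ∎

PROOF OF THEOREM 3.2. Suppose first that $S$ contains a closed ball with centre $c$ and radius $\rho>0$. The argument for this case goes back to Motzkin and Schoenberg [6]. We have $c\cdot X_n-\theta\ge\rho\|X_n\|$ and $\Delta a_n\to0$, so (3.3) gives

$$\|a_{n+1}-c\|^2\le\|a_n-c\|^2-\rho\|\Delta a_n\|$$

for large $n$. Thus $\sum\|\Delta a_n\|<\infty$ and $a_n$ converges. Its limit is in $S$ by Lemma 3.1. This includes the case $r=1$.

Now let $r=2$ and let $S$ have no interior. In suitable orthonormal coordinates, $S=\{(u,0):u\ge u_*\}$ with $u_*>0$. Write $a_n=(u_n,v_n)$ and $a^*=(u_*,0)$. The inequalities $a^*\cdot\Delta a_n\ge0$ and $(a_n-a^*)\cdot\Delta a_n\le0$ become

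$$\Delta u_n\ge0,\qquad v_n\Delta v_n\le(u_*-u_n)\Delta u_n. \tag{3.4}$$

Either $u_n\ge u_*$ eventually, or $\sum\Delta u_n<\infty$. In both cases $\sum(v_n\Delta v_n)_+<\infty$.

Suppose that $\limsup|v_n|>2\varepsilon>0$, and put $y_n=\max(|v_n|,2\varepsilon)$. For large $n$ we have $|\Delta v_n|\le\varepsilon$, and then

$$\Delta y_n\le(v_n\Delta v_n)_+/\varepsilon .$$

Indeed, if $|v_n|\le\varepsilon$, then $\Delta y_n=0$. Otherwise $v_{n+1}$ has the sign of $v_n$, and $\Delta|v_n|=v_n\Delta v_n/|v_n|$.

By Lemma 2.2, $\sum|\Delta y_n|<\infty$, and the limit of $y_n$ exceeds $2\varepsilon$. So $v_n$ eventually has constant sign, and $\sum|\Delta v_n|<\infty$. By (3.4), $\Delta u_n\le|v_n||\Delta v_n|$ whenever $u_n\ge u_*+1$, so $\{u_n\}$ is bounded. Hence $a_n$ converges to a point outside $S$. By Lemma 3.1 this has probability zero.

Therefore $v_n\to0$ a.s. If $u_n\to\infty$, then $\operatorname{dist}(a_n,S)=|v_n|$ for large $n$. Otherwise $a_n$ converges, and its limit is in $S$ by Lemma 3.1. ∎

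## § 4. Necessity of the conditions on the steps.

Let $\varphi:[0,\infty)\to[1,\infty)$ be nondecreasing. We call $\{\gamma_n\}$ *admissible for $\varphi$ in $\mathbf R^r$* if $\operatorname{dist}(a_n,S)\to0$ a.s. for every $a_1$ and every $X$ satisfying Assumption 3.1 and $E\varphi(\|X\|)<\infty$. We call $\varphi$ *regular* if, for some $s>1$ and $C_0$,

$$\varphi(y)\le C_0(y/x)^s\varphi(x)\qquad(1\le y\le x). \tag{4.1}$$

The two conditions to be considered are

$$\sup_{x>0}\ N(\delta/x)/\varphi(x)<\infty\quad\text{for every }\delta>0, \tag{P}$$

$$\sup_{x>0}\ \Psi_K(x)/\varphi(x)<\infty\quad\text{for some }K>0. \tag{Q}$$

Both numerators are nondecreasing in $x$, so only the behaviour as $x\to\infty$ matters. Condition (Q) implies (P), since $\Psi_K(x)\ge\delta^2N(\delta/x)$ when $\delta\le1$ and $x\ge K/\delta$.

THEOREM 4.1. *Let $\{\gamma_n\}$ be nonincreasing. It is admissible for $\varphi$ in $\mathbf R^2$ if and only if (P) holds. If $\varphi$ is regular and $r\ge3$, it is admissible for $\varphi$ in $\mathbf R^r$ if and only if (Q) holds.*

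*More precisely, fix any $a_1\ne0$. In each of the following cases there is an $X$ which satisfies Assumption 3.1 and $E\varphi(\|X\|)<\infty$ and has the stated property.*

(i) *If $r\ge2$ and (P) fails:* $\ P\{\limsup\operatorname{dist}(a_n,S)>0\}\ge1/3$.

(ii) *If $r\ge3$, $\varphi$ is regular, (P) holds and (Q) fails:* $\ P\{\limsup\operatorname{dist}(a_n,S)=\infty\}\ge1/3$.

The sufficiency of (Q) follows from Theorem 3.1. Under (P) we have $\sum_nP\{\gamma_n\|X_n\|>\delta\}=EN(\delta/\|X\|)<\infty$ for every $\delta>0$. Thus $\gamma_nX_n\to0$ a.s., and Theorem 3.2 applies in the plane.

It remains to prove (i) and (ii). We first use Baire's theorem, as in the classical condensation of singularities, to reduce them to statements about finitely many patterns.

Put $d=2$ in case (i) and $d=3$ in case (ii). Let $G$ be the countable set of finite rational linear combinations of the $\gamma_n$. The algorithm commutes with orthogonal maps, and $a_1\neq0$. We may therefore choose coordinates in which the coordinates $2,\dots,d$ of $a_1$ lie outside $G$ and all later ones vanish. Our patterns will also vanish in the later coordinates, so we may suppose that $r=d$.

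We take the patterns from the countable set $L=\{1\}\times\mathbf Q^{d-1}$. Let $a^\perp$ denote $a$ without its first coordinate. By the choice of coordinates, no coordinate of $a_n^\perp$ ever vanishes.

For a signed measure $\nu$ on $L$ put $\|\nu\|_\varphi=\sum_{\xi\in L}\varphi(\|\xi\|)|\nu(\xi)|$. The probability laws of finite norm form a complete metric space $\mathcal M$. For $\mu\in\mathcal M$ the solution set $S(\mu)$ contains $(\theta,0,\dots,0)$, so Assumption 3.1 holds.

Call $\mu$ *simple* if its support is finite and invariant under a change of sign of each of the coordinates $2,\dots,d$. Simple laws are dense in $\mathcal M$. If $\mu$ is simple, every point of $S(\mu)$ has first coordinate at least $\theta$.

We say that a level $T>0$ is *attainable* if the following holds. Let a simple law $\mu$, a time $n_0$ and $\varepsilon\in(0,1)$ be given. Let $F\subset S(\mu)$ be a finite set of points whose coordinates $2,\dots,d$ are nonzero and whose last coordinates all have the same sign. Then there is a finitely supported measure $\nu\ge0$ on $L$ with $\|\nu\|_\varphi<\varepsilon$ such that, under the pattern law

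$$\mu'=(1-\nu(L))\mu+\nu, \tag{4.2}$$

the algorithm started at time $n_0$ from any point of $F$ satisfies $P\{\sup_{n\ge n_0}\|a_n^\perp\|>T\}\ge9/10$.

LEMMA 4.1. *For any countable set of attainable levels there is $\mu\in\mathcal M$ such that $P_\mu\{\limsup\operatorname{dist}(a_n,S(\mu))\ge T\}\ge1/3$ for each of these levels $T$.*

PROOF. The probability of an event determined by finitely many patterns is continuous in $\mu$. Hence

$$\mathcal O(m,T)=\Big\{\mu\in\mathcal M:\ P_\mu\{\sup_{n\ge m}\|a_n^\perp\|>T\}>1/3\Big\}$$

is open. We show that it is dense when $T$ is attainable.

Let $\mu$ be simple. The steps are bounded, so Theorem 3.1 and Lemma 3.1 give $\liminf g(a_n)=0$ a.s. Since $g$ takes finitely many values, $a_n$ enters $S(\mu)$ and stays there. Choose $n_0\ge m$ with $P_\mu\{a_{n_0}\in S(\mu)\}>0.9$.

The vector $a_{n_0}$ has finitely many possible values. Selecting the more probable sign of the last coordinate, we find a set $F$ as above with $P_\mu\{a_{n_0}\in F\}>0.45$. The law (4.2) satisfies $\|\mu'-\mu\|_\varphi\le\varepsilon(1+\|\mu\|_\varphi)$, so $P_{\mu'}\{a_{n_0}\in F\}>0.4$ for small $\varepsilon$. As $0.4\times0.9>1/3$, the Markov property gives $\mu'\in\mathcal O(m,T)$. This proves density.

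The sets $\{\mu:\mu(\xi)>0\}$, $\xi\in L$, are also open and dense. By Baire's theorem some $\mu$ belongs to all of them and to all the sets $\mathcal O(m,T)$ in question. For this law $S(\mu)$ lies in the first coordinate axis, so $\operatorname{dist}(a_n,S(\mu))\ge\|a_n^\perp\|$. Letting $m\to\infty$ proves the lemma. ∎

PROOF OF THEOREM 4.1 (i). Choose $\delta$ with $\limsup_{x\to\infty}N(\delta/x)/\varphi(x)=\infty$. By Lemma 4.1 it suffices to show that $\delta/4$ is attainable.

Let $\mu,n_0,\varepsilon,F$ be given. For large $x$ take a rational $R\in[x/2,x-1]$, and let $\nu$ put mass $q=\varepsilon/(3\varphi(x))$ on each of $(1,\pm R)$. Then $\|\nu\|_\varphi<\varepsilon$.

Start from $(u,v)\in F$. For large $x$ we have $R|v|>u\ge\theta$. The iterate therefore stays fixed until the pattern $(1,-R\,v/|v|)$ is drawn, and that pattern is corrected. By monotonicity, the first such draw occurs at a time with $\gamma_n>\delta/x$ with probability at least

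$$1-\exp\{-q(N(\delta/x)-n_0)\}.$$

This exceeds $9/10$ for a suitable large $x$. The correction moves the second coordinate by more than $\delta/2$, so its modulus exceeds $\delta/4$ either before or after the move. ∎

PROOF OF THEOREM 4.1 (ii). We show that every $T>0$ is attainable. Lemma 4.1 with $T=1,2,\dots$ then gives the assertion.

Write $a_n=(u_n,v_n,w_n)$. We shall add two kinds of patterns to $\mu$. Those of the first kind are rare and keep $v_n$ from settling at zero. Those of the second kind bring $v_n$ back in smaller moves, each of which increases $u_n$ and $w_n$.

*Step 1. Construction.* Let $\mu,n_0,\varepsilon,F$ be given, and denote a starting point in $F$ by $(u^\circ,v^\circ,w^\circ)$. After a reflection we may suppose that $w^\circ>0$ on $F$. Fix $\kappa\in(2,2^s)$ and put

$$C_1=2+\frac{2C_0}{1-\kappa2^{-s}},\qquad C_2=12\Big(1+\frac{\kappa}{\kappa-2}\Big).$$

Choose the following constants in order, so that the requirements hold for all points of $F$:

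- a rational $\eta\in(0,1]$ with $\eta|z|\le1$ for every $(1,y,z)$ in the support of $\mu$;
- $\delta\in(0,1]$ with $2\delta\le\min(|v^\circ|,w^\circ)$;
- $U\ge u^\circ+|v^\circ|+w^\circ+1+T/\eta$, and an integer $b\ge U/\delta$;
- $M=U^2+C_2U(U+1)$ and $K=960Mb/\delta$;
- $\varepsilon_1>0$ with $C_1\varepsilon_1<\varepsilon$ and $C_\delta C_1\varepsilon_1\le1/30$, where $C_\delta$ is the supremum in (P).

For large $x$ put $q=\varepsilon_1/\varphi(x)$, and let $R=2^J$ be the power of two in $(x/4,x/2]$. Since (P) implies $\gamma_n\to0$, the set

$$W=\{n\ge n_0:\ K/x^2<\gamma_n\le\delta/x\}$$

is a finite interval $\{n_1,\dots,n_2-1\}$, where $n_1$ is the first $n\ge n_0$ with $\gamma_n\le\delta/x$. From (2.1),

$$qx^2\sum_{n\in W}\gamma_n^2\ \ge\ \varepsilon_1\,\frac{\Psi_K(x)-N(\delta/x)-n_0}{\varphi(x)}.$$

As (P) holds and (Q) fails, we can fix $x$ such that

$$R\ge2bU/\delta,\qquad qx^2\sum_{n\in W}\gamma_n^2\ge480M. \tag{4.3}$$

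The measure $\nu$ consists of

- the *kicks* $(1,\pm R,-b)$, each with mass $q$ and *size* $x$;
- the *returns* $(1,\pm2^{-j}R,\eta)$, $0\le j\le J$, each with mass $\kappa^jq$ and *size* $2^{-j}x$.

The norm of each of these patterns is at most its size. By (4.1),

$$\|\nu\|_\varphi\le\sum_\xi\nu(\xi)\,\varphi(\text{size of }\xi)\le C_1\varepsilon_1<\varepsilon. \tag{4.4}$$

We regard each draw from (4.2) as labelled *old* (drawn from $\mu$), kick or return. Let $\mathcal F_n$ be generated by the labelled draws before time $n$.

Let $B$ be the event that, at some time $n\ge n_0$, a kick or return of size greater than $\delta/\gamma_n$ is drawn. This cannot happen for $n\ge n_1$, so $B\in\mathcal F_{n_1}$. Outside $B$ no kick is drawn before $n_1$. By (P) and (4.4),

$$P(B)\le\sum_\xi\nu(\xi)\,N(\delta/\text{size of }\xi)\le C_\delta C_1\varepsilon_1\le1/30. \tag{4.5}$$

Let $A_n$ be the sum of $\gamma_kI_k$ over the times $n_0\le k<n$ at which a return is drawn, and let $D_n$ be the corresponding sum for kicks. Define

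$$\tau=\min\{n\ge n_0:\ u_n\ge U,\ \text{ or }\ bD_n>\delta,\ \text{ or }\ n=n_2\}.$$

*Step 2. The path up to $\tau$.* We claim that outside $B$, for $n_0\le n\le\tau$, no old pattern is corrected in $[n_0,n)$, and

$$|v_n|\le|v^\circ|,\qquad u_n=u^\circ+A_n+D_n,\qquad w_n=w^\circ+\eta A_n-bD_n. \tag{4.6}$$

This is clear for $n=n_0$. Suppose it holds for some $n<\tau$. Then

$$\theta\le u_n<U,\qquad \delta\le w_n\le w^\circ+\eta A_n\le2U.$$

For an old pattern $(1,y,z)$, the choice of $\eta$ and the symmetry of the support give

$$u_n+yv_n+zw_n\ge u^\circ+A_n-|y||v^\circ|-|z|(w^\circ+\eta A_n)\ge u^\circ-|y||v^\circ|-|z|w^\circ\ge\theta .$$

So it is not corrected. A return $(1,y,\eta)$ is corrected exactly when

$$-yv_n>h_n,\qquad h_n=u_n-\theta+\eta w_n\in(0,3U]. \tag{4.7}$$

A kick $(1,y,-b)$ is corrected exactly when $yv_n<\theta-u_n+bw_n$, and the right side lies in $(0,2bU]$. Thus a kick with $yv_n\le0$ is always corrected. A kick with $yv_n>0$ is corrected only if $|v_n|\le2bU/R\le\delta$.

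Outside $B$ each of these corrections has length at most $\delta$. One with $yv_n\le0$ gives $|v_{n+1}|\le\max(|v_n|,\delta)$, and any other gives $|v_{n+1}|\le2\delta$. Hence $|v_{n+1}|\le|v^\circ|$, which completes the induction. We also obtain $u_\tau\le U+1$ outside $B$.

*Step 3. A drift inequality.* Put $V_n=v_n^2+C_2Uu_n$. We claim that for $n\in W$,

$$E\{\Delta V_n|\mathcal F_n\}\ge qR^2\gamma_n^2\quad\text{on }B^c\cap\{\tau>n\}. \tag{4.8}$$

Let $\pi_n=E\{I_n|\mathcal F_n\}$, so that $E\{\Delta u_n|\mathcal F_n\}=\gamma_n\pi_n$. By Step 2, $\pi_n\ge q$. Correcting a pattern with second coordinate $y$ adds $\gamma_n^2y^2+2\gamma_nyv_n$ to $v_n^2$. Keeping all negative cross terms, and only the square term of one corrected kick, we get

$$E\{\Delta(v_n^2)|\mathcal F_n\}\ge qR^2\gamma_n^2-2\gamma_nH_n,$$

where

$$H_n=qR|v_n|\Big(1+\sum_{0\le j\le J:\ 2^{-j}R|v_n|>h_n}(\kappa/2)^j\Big).$$

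If the last sum is empty, then $R|v_n|\le h_n\le3U$, and so $H_n\le3U\pi_n$.

Otherwise let $i$ be its largest index. Then $\pi_n\ge\kappa^iq$ by (4.7). Moreover $2^{-i}R|v_n|\le6U$. For $i<J$ this follows from the maximality of $i$, and for $i=J$ from $|v_n|\le U$. Summing the geometric series gives

$$H_n\le\Big(1+\frac{\kappa}{\kappa-2}\Big)\,\kappa^iq\cdot2^{-i}R|v_n|\le\tfrac12C_2U\pi_n .$$

In both cases $2H_n\le C_2U\pi_n$, and (4.8) follows.

*Step 4. Conclusion.* Outside $B$ we have $0\le V_n\le M$ for $n_0\le n\le\tau$. For $n\in W$ the event $B^c\cap\{\tau>n\}$ belongs to $\mathcal F_n$. Integrate (4.8) over this event and sum over $n\in W$. The left sides telescope, and since $R>x/4$ we obtain

$$qx^2\sum_{n\in W}\gamma_n^2\,P\{B^c,\ \tau>n\}\le16M. \tag{4.9}$$

Together with (4.3), this gives

$$P\{B^c,\ \tau=n_2\}\le1/30. \tag{4.10}$$

Outside $B$ all kicks before $\tau$ occur at times in $W$, where $\gamma_n\le\gamma_n^2x^2/K$. So (4.9) also gives

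$$E\{D_\tau\mathbf 1_{B^c}\}\le2q\sum_{n\in W}\gamma_nP\{B^c,\ \tau>n\}\le32M/K.$$

By Markov's inequality and the choice of $K$,

$$P\{B^c,\ bD_\tau>\delta\}\le1/30. \tag{4.11}$$

By (4.5), (4.10) and (4.11), with probability at least $9/10$ the event $B$ does not occur, $\tau<n_2$ and $bD_\tau\le\delta$. In that case $u_\tau\ge U$, and (4.6) yields

$$A_\tau\ge U-u^\circ-1\ge T/\eta,\qquad w_\tau\ge w^\circ+T-\delta>T.$$

Hence $T$ is attainable, and Theorem 4.1 is proved. ∎

## § 5. Power and exponential moments.

COROLLARY 5.1. *Let $\{\gamma_n\}$ be nonincreasing, and let $\varphi(x)=\max(1,x^p)$ with $p\ge1$, or $\varphi(x)=\exp(x^\alpha)$ with $\alpha>0$. For $r\ge2$, the steps are admissible for $\varphi$ in $\mathbf R^r$ if and only if they satisfy the corresponding condition in the table of Section 1.*

PROOF. These functions are regular except when $p=1$. We compute (P) and (Q) in each case. For powers, (P) says that $N(t)=O(t^{-p})$ as $t\to0$, which means $\gamma_n=O(n^{-1/p})$.

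*The case $1\le p<2$.* Under (P) we have $\Psi_K(x)\le\sum_n\min(1,Cx^2n^{-2/p})=O(x^p)$. Thus (P) and (Q) are equivalent. Necessity follows from part (i) of Theorem 4.1, so regularity is not needed.

*The case $p>2$.* If $\gamma_n=O(n^{-2/(p+2)})$, only indices $n\le Cx^{p+2}$ occur in $\Psi_1(x)$. Hence

$$\Psi_1(x)\le C'x^2\sum_{n\le Cx^{p+2}}n^{-4/(p+2)}=O(x^p).$$

Conversely, suppose that (Q) holds, so that $\gamma_n\to0$. Take $x=(2K/\gamma_n)^{1/2}$. For large $n$, each of the first $n$ indices contributes at least $2K\gamma_n$ to $\Psi_K(x)$. Therefore $n\gamma_n=O(\gamma_n^{-p/2})$, which is the stated condition.

*The case $p=2$.* Both (Q) and the stated condition imply $\gamma_k\le Ck^{-1/2}$. For the latter, use $\sum_{k=n}^{n^2}\gamma_k^2\ge n\gamma_{2n}^2$ for $n\ge2$. Under this bound we claim that, for every $K$,

$$\frac{\Psi_K(\sqrt n)}{n}=\sum_{k:\ \gamma_k>K/n}\min(1/n,\gamma_k^2)=\sum_{k=n}^{n^2}\gamma_k^2+O(1). \tag{5.1}$$

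In the middle sum, the indices $k<n$ contribute at most $1$. The indices $k>n^2$ satisfy $k<C^2n^2/K^2$ and contribute $O(1)$. For $n\le k\le n^2$, the terms of the two sums differ only if $\gamma_k^2>1/n$ or $\gamma_k\le K/n$. The first possibility forces $k<C^2n$ and accounts for $O(1)$. The second accounts for at most $K^2$. This proves (5.1), and the equivalence follows because $\Psi_K$ is nondecreasing.

*Exponential moments.* We have

$$\min(1,K^2/x^2)\,N(K/x^2)\le\Psi_K(x)\le N(K/x^2).$$

If $\gamma_n\le K(\log n)^{-2/\alpha}$ for large $n$, then $N(K/x^2)=O(\exp(x^\alpha))$, and (Q) holds. Conversely, under (Q) take $x^\alpha=\frac12\log n$. Then $N(K/x^2)=O(x^2\sqrt n)$, which is less than $n$ for large $n$. Hence $\gamma_n\le K/x^2=O((\log n)^{-2/\alpha})$.

The same two arguments, applied to $N(\delta/x)$ for every $\delta>0$, show that (P) is equivalent to $\gamma_n=o((\log n)^{-1/\alpha})$. ∎

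REMARK. Let $r\ge3$, $a_1\ne0$, $p>2$ and $\gamma_n=n^{-\beta}$ with $1/p<\beta<2/(p+2)$. Then $\sum\gamma_n^p<\infty$. Nevertheless, part (ii) of Theorem 4.1 gives a pattern law satisfying Assumption 3.1 and $E\|X\|^p<\infty$ for which $\operatorname{dist}(a_n,S)$ is unbounded with probability at least $1/3$. The same failure occurs for $p=2$ and $\beta=1/2$.

These necessity statements concern whole moment classes. For an individual law, (3.2) need not be necessary, as Theorem 3.2 shows.
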